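# Frontier Search with Constant Overhead in Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a search remember in order to find the best program under an arbitrary complexity criterion? We consider a single machine that executes and undoes steps in a binary tree of computations. The values of the criterion are distinct, increase along every computation, are fixed in advance, and may only be compared. If the best solution has rank $n$, a zero-error randomized algorithm finds it in $O(n)$ expected moves, using $O(\log n)$ words besides the state of the machine. As a consequence, the selection problem of Karp, Saks and Wigderson takes $\Theta(n\log n/\log s)$ expected moves with $s$ words, for all $s$ from a constant times $\log n$ up to $n$. The lower bound here is due to Borst, Dadush, Huiberts and Kashaev. We also show that $n\log^{O(1)}n$ expected moves suffice with a constant number of words.

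## Introduction

Levin Search (Lev73) minimizes one particular trade-off between the length and the runtime of a program, and it can do so with very little memory. It raises a threshold, reruns everything below it, and loses only a constant factor. Frontier Search (SGSS10) minimizes a general criterion by always executing the cheapest available step. It keeps every suspended program in memory, and its constant-overhead variant requires a separable criterion.

Rerunning is difficult for a general criterion because we do not know where to put the next threshold. A small increase may admit one new step, or infinitely many. The difficulty grows when programs share prefixes and are explored by backtracking (Sch04), and when the criterion depends on what a computation has done so far. Its values are then revealed only by execution. This leads to our question:

*Can every criterion be searched with constant overhead, without storing the frontier?*

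Karp, Saks and Wigderson (KSW86) formalized such questions for branch-and-bound. In their problem, now called *explorable heap selection*, a searcher walks along the edges of a heap-ordered tree and must return the $n$-th smallest key. They achieved $n2^{O(\sqrt{\log n})}$ expected moves with $O(\sqrt{\log n})$ words. They also stated a bound of $O(n^{1+\epsilon})$ for constant memory, on which see the caveat in (PPSV15). Borst et al. (BDHK24) achieved $O(n\log^3 n)$ expected moves with $O(\log n)$ words, and proved that $s$ words require $\Omega(n\log n/\log s)$ expected moves. Frederickson's linear-time algorithm (Fre93) needs random access and linear memory. Budgeted search (HLL+19) needs little memory, but its overhead depends on the numerical values of the keys.

We answer the question affirmatively for randomized search against a criterion fixed in advance. Our bounds are as follows, where $C$ is an absolute constant and logarithms have base 2.

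| Task | Words | Expected moves |
|---|---|---|
| Find the best solution, of unknown rank $n$ | $O(\log n)$ | $O(n)$ |
| Select the $n$-th smallest key | $C\log n\le s\le n$ | $\Theta(n\log n/\log s)$ |
| Either task | $O(1)$ | $n\log^{O(1)}n$ |

We first fix the model. We then introduce Fenced Search, analyze it, and derive the first two rows of the table. Finally we give a different algorithm for constant memory.

## Criteria on Computation Trees

**Definition 1.** *A* criterion *assigns distinct keys $\psi(v)$ to the nodes of the infinite complete binary tree, so that keys increase along every downward path. The* rank *of a key is the number of keys not exceeding it. A searcher starts at the root and sees the key at its current position. In one* move *it goes to a child or to the parent. It may compare keys and draw random integers. A* word *holds a key or an integer of $O(\log n)$ bits. The position of the searcher is not counted as memory.*

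This is the model of (BDHK24). A node represents a machine state, a downward move executes an instruction, and an upward move undoes one. Missing children are padded with dummy nodes of larger key.

The grid of (SGSS10), with a proper complexity function and ties broken consistently, is a special case: $(i,\tau)$ has the child $(i,\tau+1)$, and $(i,1)$ also has the child $(i+1,1)$. In general some nodes are *solutions*, which are recognized on arrival. If the best solution has rank $n$, best-first search expands $n$ nodes to find it.

A single threshold can stand in for a whole frontier.

**Definition 2.** *Given a threshold $a$, a node is* passed *if its key is at most $a$, and* pending *otherwise. A* frontier node *is a pending node with no pending proper ancestor. The* tour *at $a$ is the left-to-right depth-first walk whose steps enter a passed node, touch a frontier node, or leave a passed node. A* stretch *$X$ is an interval of the tour, and $\ell(X)$ is its number of steps. The pending nodes of $X$ are those in the subtrees of the frontier nodes it touches.*

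When the threshold rises past a frontier node, its touch is replaced by four steps. We keep the name $X$ for the enlarged interval. Thus $\ell(X)$ grows by three for every key of $X$ that is passed.

An end of a stretch is stored as one key and one bit, meaning "just before $v$" or "just after $v$". The searcher can walk a stretch in either direction with $O(1)$ words and $O(1)$ moves per step. By walking at threshold $b>a$, it can count the keys of $X$ in $(a,b]$, up to a cap $m$, in $O(\ell(X)+m)$ moves. If there are at most $m$ such keys, it can also draw one uniformly at that cost.

## Fenced Search

Fix $K=1000$ and a large constant $r$, chosen in Proposition 7. The procedure $\mathrm{Advance}(I,a,c)$ receives a stretch $I$ at threshold $a$ that touches a frontier node and satisfies $\ell(I)\le 3rc$. It returns a key whose rank among the pending keys of $I$ lies in $[c,2c]$.

The procedure works in an *active stretch* $H\subseteq I$. A *narrowing* replaces $H$ by one of its parts and pushes a *frame* on a stack. The frame consists of:

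- the old stretch;
- the *ring*, which is the portion just given up;
- a *fence*, a key below which the ring contains little work.

We write $p$ for the smallest fence on the stack, with $p=\infty$ if there is none. When the threshold reaches $p$, the search *retreats* to a larger stretch.

The *recorded length* of a ring is its length at creation. The recorded length of a stretch on the stack, or of $I$, is $\ell(H)$ plus the recorded lengths of the rings inside it.

To save memory, consecutive frames are stored as a *group*. A group retains only its outermost stretch, its smallest fence and the total recorded length of its rings. We merge two adjacent groups whenever their rings together have at most $1/K$ of the recorded length that they enclose. Individual frames remain objects of the analysis.

Four ideas are borrowed. Stacks of bounds appear in recursive best-first search (Kor93), and the merging rule follows exponential histograms (DGIM02). Solving one random subproblem and merely testing the others is the method of (Cha99), and it is applied to heaps in (BDHK24). The repeated sampling in Corollary 10 is standard in multi-pass selection (MP80).

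**Algorithm 1: Advance$(I,a,c)$.**

```
H ← I;  stack ← empty
repeat
    if ℓ(H) < r² then
        Raise(smallest pending key of H)
    else                                                    (a phase)
        h ← ℓ(H);  x ← ⌈h/r²⌉;  U ← ∞
        cut H into r parts of length at most ⌈h/r⌉
        call a part open if it has more than 2x keys in (a,U]
        while at least two parts are open do                (a trial)
            e ← Advance(uniformly random open part, a, x)
            if H has more than Kh keys in (a,e] then U ← e
            else
                Raise(e)
                if a retreat occurred or ℓ(H) ≥ h + h/r then
                    abandon the phase and restart the outer loop
        narrow H to the open part, with fence U

Raise(e):
    if e < p then a ← e
    else                                                    (a retreat)
        repeat
            a ← p
            remove the group holding p and all groups inside it
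            H ← the stretch of that group;  measure ℓ(H);  update p
        until H has more than K·ℓ(H) keys in (a,p]
        Probe
```

The *stopping rule* is checked whenever $a$ has been raised and $\ell(H)$ measured, including inside a retreat. It fires once the recorded length of $I$ has grown by at least $3c$. At least $c$ keys of $I$ have then been passed. We draw uniformly from these keys until we obtain one whose rank among them lies in $[c,2c]$, and return it.

It remains to describe the probe.

**Definition 3.** *Let $\pi$ be a completed retreat. Denote by $H_\pi$, $h_\pi$ and $p_\pi$ the values of $H$, $\ell(H)$ and $p$ when its loop ends. We call $h_\pi$ its* size. *Walk $H_\pi$ at threshold $p_\pi$ from the left until $h_\pi$ pending nodes have been reached and entered. These nodes form the set $A_\pi$, and the portion walked is the* left zone. *Define $B_\pi$ and the* right zone *symmetrically.*

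*The* probe *picks one of the two sets at random, and a uniform node $z$ in it. It sets $a\leftarrow\psi(z)$ if $H_\pi$ has at most $Kh_\pi$ keys in $(a,\psi(z)]$.*

Each zone has at most $5h_\pi$ steps: at most $h_\pi$ old ones, and four for each new node. The exit condition of the retreat ensures that the two sets exist and that the probe never reaches $p_\pi$.

We now analyze a single call, treating its recursive calls as correct black boxes. Put $N=\ell(I)+3c$, using the initial length of $I$, so that $N\le 4rc$. Until the stopping rule fires, $\ell(H)<N$. In Propositions 4 to 6, hidden constants depend on $K$ but not on $r$.

**Proposition 4.** *For sufficiently large $r$, the following hold.*

1. *Every recursive call satisfies its precondition and has $x\le 8c/r$. Throughout a phase, at least one part is open.*
2. *A narrowing at least halves $\ell(H)$. A ring never exceeds twice its recorded length. A finite fence is a key of its ring.*
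3. *When the threshold reaches the fence of a frame, the stretch of that frame has at least $K$ times the length it had when the frame was pushed.*
4. *There are $O(1+\log(N/\ell(H)))$ groups. A retreat $\pi$ costs $O(h_\pi)$ moves. The whole call passes $O(N)$ keys.*

*Proof.* While a phase continues, its parts have length at most $3h/r\le3rx$. Also $x\le2h/r^2\le8c/r$.

A closed part stays closed, since $a$ rises and $U$ falls. The closed parts together have at most $2rx\le4h/r$ keys in $(a,U]$. If $U$ is finite, then $H$ has more than $Kh-h/r$ such keys, so some part is open. If $U=\infty$, every part touching a frontier node is open. This proves (1).

A narrowing leaves length at most $3h/r\le h/2$ and creates a ring of length at least $h/2$. Up to its fence, the ring grows by at most $12h/r\le h/2$. The threshold never exceeds a fence on the stack. The part that supplied $U$ is closed, because it has at most $2x$ keys in $(a,U]$. This proves (2).

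For (3), the stretch had length at most $2h$ when pushed. It has length at least $3Kh$ at threshold $U$.

By the merging rule, any two adjacent groups increase the enclosed recorded length by a factor exceeding $1+1/K$. This bounds the number of groups. It also shows that any two consecutive iterations of a retreat multiply $\ell(H)$ by at least that factor. Each iteration, and the probe, costs $O(K\ell(H))$ moves, so the costs form a geometric series.

Finally, (2) gives $\ell(I)\le2N$ before the last increase of the threshold, and that increase passes at most $KN$ keys of $H$. □

The main task is to bound the total size of the retreats. The same portion of the tour can belong to retreats of many different sizes, so a direct estimate would lose a logarithmic factor.

A retreat cut short by the stopping rule costs $O(N)$, and we ignore it. We call a retreat $\pi$ *unsettled* for as long as all frames left on the stack by $\pi$ remain there. During this time $H\subseteq H_\pi$ and $a<p_\pi$. The *trigger* of a retreat is the frame whose fence it reaches last.

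**Proposition 5.**

1. *When the trigger of $\pi$ was pushed, the stretch $H_\pi$ had length at most $3h_\pi/K$.*
2. *Let $\pi_1,\dots,\pi_k$ be retreats in chronological order, all unsettled just after $\pi_k$. Then*
$$\sum_{i=1}^k h_{\pi_i}\le 2\,\ell(H_{\pi_1}),$$
*where the length is measured at the time of $\pi_k$.*

*Proof.* Let $G$ be the stretch of the trigger. It belongs to the last group removed, whose stretch is $H_\pi$. The merging rule and Proposition 4(2) give $\ell(H_\pi\setminus G)\le2h_\pi/K$. By Proposition 4(3), $G$ had length at most $h_\pi/K$ when pushed. This proves (1).

For $i>1$, the trigger of $\pi_i$ was pushed after $\pi_{i-1}$, because $\pi_{i-1}$ remains unsettled. Hence $H_{\pi_i}\subseteq H_{\pi_1}$ grew by at least $h_{\pi_i}/2$ between these two retreats. Summing proves (2). □

Let $P$ be the total size of all retreats. Let $Q$ be the sum of the lengths of $H$ just before all narrowings. Outside retreats, $\ell(H)$ grows by less than $3c$ before the last operation. A retreat adds at most its size, and each narrowing removes at least half. Therefore
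$$Q\le2(N+P).\tag{1}$$

**Proposition 6.** $\mathbb E[P]=O(N)$ *and* $\mathbb E[Q]=O(N)$.

*Proof.* We put each retreat $\pi$ into the first of five classes that applies. Only the third estimate uses probability.

*Class 1: $\pi$ is never settled.* By Proposition 5(2), these retreats have total size at most $4N$.

*Class 2: $\pi$ is settled by a retreat $\pi'$ that ends its loop with $a<p_\pi$.* This is an effect of merging. The trigger of $\pi'$ was pushed after $\pi$, since all older frames have fences at least $p_\pi$. Moreover, $H_\pi\subseteq H_{\pi'}$.

The retreats of this class settled by one $\pi'$ are simultaneously unsettled, and they all precede the pushing of its trigger. The two parts of Proposition 5 bound their total size by $6h_{\pi'}/K$. The class contributes at most $6P/K$.

In the remaining classes, $\pi$ stays unsettled until the threshold reaches $p_\pi$, and this does happen. In particular:

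> (∗) Every node of $A_\pi\cup B_\pi$ is eventually passed, and $\pi$ is unsettled while any of them is pending.

Call a node *late* for $\pi$ if its rank among the pending keys of $H_\pi$, at the time of $\pi$, exceeds $Kh_\pi$.

*Class 3: fewer than half the nodes of $A_\pi$, or fewer than half those of $B_\pi$, are late.* In that set, at least $h_\pi/4$ nodes have rank between $h_\pi/4$ and $Kh_\pi$. The probe therefore passes at least $h_\pi/32$ keys in conditional expectation.

The stated condition is determined before the probe draws. No key is passed twice, and the call passes $O(N)$ keys. So all retreats satisfying the condition have expected total size $O(N)$.

Below, a *moment* is any state outside the loop of a retreat, including the state just before a probe.

*Class 4: at some moment while $\pi$ is unsettled, $\ell(H_\pi)\ge Kh_\pi$ and $H$ meets both zones of $\pi$.* For this stretch $H$, the set $H_\pi\setminus H$ lies within the zones. Hence, at every threshold up to $p_\pi$,
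$$\ell(H_\pi\setminus H)\le10h_\pi.\tag{2}$$
Charge $\pi$ to the next narrowing or retreat, which replaces $H$. Let $L$ be the contribution of that operation to $Q$ or $P$. Then $L\ge(K-10)h_\pi$.

The retreats charged to one operation are simultaneously unsettled. Let $\pi_1,\dots,\pi_k$ be those with sizes in $[y,2y)$. Since $H\subseteq H_{\pi_k}$, inequality (2) shows that $\ell(H_{\pi_1})\le h_{\pi_k}+10h_{\pi_1}\le22y$ at the time of $\pi_k$. By Proposition 5(2), their total size is at most $44y$.

Summing over powers of two $y\le L/(K-10)$ gives at most $88L/(K-10)$. The class contributes at most $88(P+Q)/(K-10)$.

*Class 5: all other retreats.* A narrowing moves to a new substretch, and a retreat returns to a stretch on the stack. Thus, in any interval of time, the active stretch with the fewest frames around it contains all the other active stretches.

Apply this to the moments at which $\pi$ is unsettled and $\ell(H_\pi)\ge Kh_\pi$. If $H$ met the left zone at one such moment and the right zone at another, it would meet both at some such moment. Since $\pi$ is not in Class 4, there is one zone that $H$ avoids at all these moments.

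Let $Z_\pi$ consist of the late nodes of the corresponding set, $A_\pi$ or $B_\pi$. Then $|Z_\pi|\ge h_\pi/2$. Together with (∗), we obtain:

> (∗∗) At any moment from $\pi$ onward at which $H$ contains a pending node of $Z_\pi$, we have $\ell(H_\pi)<Kh_\pi$. In particular, all of $Z_\pi$ is still pending.

We finish with a Vitali-type selection. Choose a largest remaining retreat $\pi$ of this class, discard every $\sigma$ with $Z_\sigma\cap Z_\pi\ne\emptyset$, and repeat. Each discarded $\sigma$ has $h_\sigma\le h_\pi$.

- Suppose $\sigma$ precedes $\pi$. A shared node is pending in $H_\pi$ at the time of $\pi$. By (∗) and (∗∗), $\sigma$ is then unsettled and $\ell(H_\sigma)<Kh_\pi$. Proposition 5(2) bounds the total size of these retreats by $2Kh_\pi$.
- Consider the last discarded $\sigma$ that follows $\pi$. At that time, (∗∗) gives $\ell(H_\pi)<Kh_\pi$, and all of $Z_\pi$ is pending. By (∗), $\pi$ and all discarded retreats following it are then unsettled. Their total size, including that of $\pi$, is again at most $2Kh_\pi$.

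So each choice accounts for total size at most $4Kh_\pi\le8K|Z_\pi|$. The chosen sets are disjoint and consist of keys that are passed. The class contributes $O(N)$.

Every retreat passes a key, so $P$ is bounded. Adding the five estimates and using (1) gives
$$\mathbb E[P]\le O(N)+\Big(\frac6K+\frac{264}{K-10}\Big)\mathbb E[P].$$
The coefficient is less than $1/2$. The bound on $\mathbb E[Q]$ follows from (1). □

We next show that recursion reduces the amount of work. Let $V$ be the sum of the parameters $x$ over all trials of the call.

**Proposition 7.** *For a sufficiently large constant $r$, we have $\mathbb E[V]\le0.9\,c$.*

*Proof.* Consider a trial with $k\ge2$ open parts. Imagine running independent calls on all of them and choosing the part afterwards. The chosen result $e$ then has a uniform rank $\rho\in\{1,\dots,k\}$ among the $k$ results.

Write $\mathcal H_k$ for the $k$-th harmonic number, and give the trial a score.

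- If it calls Raise, its score is $\min(\rho,2)$. In this case $H$ has at least $\rho x$ keys in $(a,e]$.
- If it sets $U\leftarrow e$, its score is $8(\mathcal H_k-\mathcal H_{k'})$, where $k'$ parts remain open. Every part whose result is at least $e$ closes. So $k'\le\rho-1$, and the score is at least $8(k-\rho+1)/k$.

In either case the score is at least 1 for $\rho=1$, and at least 2 for $2\le\rho\le\lfloor3k/4\rfloor+1$. Its conditional expectation is therefore at least
$$\frac{1+2\lfloor3k/4\rfloor}{k}\ge\frac54.$$

Weight each score by its $x$. Scores of the second kind total at most $8\mathcal H_r x$ per phase. A score of the first kind contributes at most $2x$ if its trial is the last of the phase. Otherwise it is covered by keys passed in $H$ before the stopping rule fires, and there are fewer than $c$ of these. Hence
$$\tfrac54\,\mathbb E[V]\le c+(8\mathcal H_r+2)\;\mathbb E\sum_{\text{phases}}x.\tag{3}$$

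A phase ends with a narrowing, a retreat, growth by $h/r$, or the stopping rule. Accordingly,
$$\sum_{\text{phases}}h\le Q+P+3rc+N.\tag{4}$$
By Proposition 6, the expectation of (4) is at most $C_1rc$, with $C_1$ independent of $r$. Since $x\le2h/r^2$, the last term of (3) is at most $2C_1(8\mathcal H_r+2)c/r$. For large $r$ this is at most $c/8$, which proves the claim. □

From now on $r$ is fixed.

**Theorem 8.** *For every criterion fixed in advance, Algorithm 1 is always correct, uses $O(\log(2c))$ words, and makes $O(c)$ moves in expectation. In particular, a key of rank in $[n,2n]$ can be found with $O(n)$ expected moves and $O(\log n)$ words.*

*Proof.* We use induction on $c$. Correctness follows from the final rank test. Each trial either closes a part or passes a key, so the main loop ends.

Apart from recursive calls, the costs are as follows.

- An iteration with $\ell(H)<r^2$ costs $O(1)$, excluding any retreat, and passes a key.
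- A phase costs $O(h)$ to set up and to narrow.
- A trial costs $O(h)=O(x)$ for its tests.
- Retreats cost $O(P+N)$ in total.
- The final sampling takes $O(1)$ attempts in expectation, each of cost $O(N)$.

By (4) and Propositions 6 and 7, these costs have expectation at most $C_2c$ for a constant $C_2$. If every smaller call costs at most $10C_2x$ in expectation, the total is at most $C_2c+10C_2\cdot0.9c=10C_2c$.

While a recursive call runs, its caller holds $O(1+\log(N/h))$ words. The recursive call has its own parameter $N'\le4rx\le h/2$. The memory bounds therefore telescope to $O(\log N)$.

For the last statement, start at threshold $-\infty$, where the tour is a single touch of the root. □

**Corollary 9.** *If the best solution has unknown rank $n$, it can be found without error in $O(n)$ expected moves, using $O(\log n)$ words.*

*Proof.* For $c=1,2,4,\dots$, obtain a key of rank in $[c,2c]$ and walk the tour at that threshold. As soon as the passed nodes include a solution, return the best of them. This happens at the latest for the first $c\ge n$. □

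**Corollary 10.** *There is a constant $C$ such that, for $C\log n\le s\le n$, the optimal worst-case expected number of moves for selecting the $n$-th smallest key with $s$ words is $\Theta(n\log n/\log s)$.*

*Proof.* The lower bound is the result of (BDHK24) that every algorithm for this problem with $s$ words needs $\Omega(n\log_s n)$ expected moves.

For the upper bound, first obtain a key of rank in $[n,2n]$. The tour at this threshold has length $O(n)$. Maintain an interval of candidates containing the target. With $O(1)$ tours, draw $t=\Theta(s)$ independent uniform candidates and compute their ranks. Stop if the target was drawn, and otherwise shrink the interval.

Among $m$ candidates, one at distance $d$ from the target survives with probability $(1-(d+1)/m)^t$. The expected number of survivors is thus at most $2m/t$. The probability that more than $j$ rounds are needed is at most $2n(2/t)^j$, so the expected number of rounds is $O(\log n/\log s)$. □

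## Reduction to Constant Memory

Algorithm 1 stores whole keys at logarithmically many scales. To get below this, we let a suspended call keep only $O(\log\log n)$ bits and reconstruct everything else when it resumes. The outer loop below follows the random-root strategy of (BDHK24).

Let $\lambda=\lceil\log n\rceil$, which we may assume large. Write $T_v$ for the subtree at $v$, and $\#_v(b)$ for the number of its keys up to $b$. Given a key of rank $m$ in $T_v$, we can select any smaller rank with $O(1)$ words and $O(m\log m)$ expected moves. This is the sampling from Corollary 10 with $t=4$.

Define sizes by $m_0=1$ and $m_{i+1}=m_i+\lceil m_i/\lambda^6\rceil$, and put $\kappa=\lambda^2$.

**Definition 11.** *The* task *$(v,i)$ has as its* base *$\beta$ and its* goal *$\theta$ the keys of rank $m_i$ and $m_{i+2\kappa}$ in $T_v$. It receives a key $a\ge\beta$ with $\#_v(a)\le m_{i+\kappa}$ and must return $\theta$. Its* volume *is $m_{i+2\kappa}-\#_v(a)$.*

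*The task is* anchored with exponent $f$ *if $2^f$ divides the depth of $v$, and the highest ancestor $w$ of $v$ with $\#_w(\beta)\le m_{i+2\kappa}$ is fewer than $2^{f+1}$ edges above $v$. Here $v$ counts as its own ancestor.*

Tasks at the root are anchored with exponent 0. For an anchored task we store only $i$, $f$, and the parity of $\mathrm{depth}(v)/2^f$. This takes $O(\log\lambda)$ bits. One global counter holds the current depth.

**Proposition 12.** *Given these bits, any key $b\in[\beta,\theta]$, and a position in $T_v$ with key at most $b$, the node $v$ can be recovered with $O(1)$ words and $O(m_{i+2\kappa})$ moves.*

*Proof.* Walk upward, counting sibling subtrees with a cap, to find the highest ancestor $w'$ with $\#_{w'}(b)\le m_{i+2\kappa}$. Since $\beta\le b\le\theta$, this node lies between $w$ and $v$.

The stored bits give the depth of $v$ modulo $2^{f+1}$, so the depth of $w'$ determines it exactly. Return to the starting node by a depth-first search for its key, and ascend to that depth. □

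**Theorem 13.** *For every criterion fixed in advance, a zero-error randomized algorithm selects the $n$-th smallest key with $O(1)$ words and $n\log^{O(1)}n$ expected moves. The same bounds hold for finding a best solution of unknown rank $n$.*

*Proof.* We show how to solve an anchored task of volume $c$. If $m_i<\lambda^{12}$, repeatedly find the smallest pending key by a full tour. This costs $\lambda^{O(1)}$ moves per key.

Otherwise $c=\Theta(m_i/\lambda^4)$. Call a key *good* if it is at most $\theta$. A capped count tests this in $O(m_i)$ moves. The *roots* of the task are the frontier nodes of $T_v$ at the base $\beta$. The base can be recomputed by selection whenever $v$ is known.

*Rounds.* While $a<\theta$, choose a uniform root $u$ among those whose subtree has a good key above $a$. To do this, sample among the roots whose smallest pending key lies below a current upper bound, initially infinite. If that key is not good, make it the new bound and sample again. The expected number of attempts is $O(\lambda)$.

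Set $a$ to the smallest pending key of $T_u$. If $\#_u(a)<\lambda^7$, compute the key of rank $\lambda^7$ in $T_u$ directly. If that key is good, make it the new $a$. If it is not, finish the round as in step 3 below.

Now put $b=a$ and repeat the following steps, stopping as soon as $a=\theta$.

1. Put $f=0$. Let $j$ be maximal with $m_j\le\#_u(b)$, and lower $b$ to the key of rank $m_j$ in $T_u$. If $(u,j)$ is not anchored with exponent $f$, increase $f$, move $u$ to its nearest ancestor with depth divisible by $2^f$, and repeat the lowering and the test.
2. If $\#_u(a)>m_{j+\kappa}$, raise $b$ to the key of rank $m_{j+\kappa}$ in $T_u$, by selection, and return to step 1.
3. Otherwise solve $(u,j)$ recursively, starting from $a$, and recover $v$. If the result is good, assign it to both $a$ and $b$. If it is not, find the largest good key of $T_u$ by random binary search, assign it to $a$, and end the round.

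*The subtree stays small and $b$ stays above $\beta$.* Let $y=\#_u(b)$, and let $g$ count the keys of $T_u$ in $(\beta,b]$. Initially $g=y\ge\lambda^7$.

Step 1 makes $O(\lambda)$ attempts, since the distance to $w$ is at most $m_{j+2\kappa}=O(n)$. Each upward move stays below $w$, and so raises $j$ by at most $2\kappa$. Each lowering removes $O(y/\lambda^6)$ keys. Step 1 therefore increases $y$ by $O(y/\lambda^3)$, and decreases $g$ by $O(y/\lambda^5)$.

Step 2, or a successful step 3, increases both quantities by $\Theta(y/\lambda^4)$. By induction, $y=O(\lambda g)$ throughout. In particular $g>0$, so $b>\beta$.

Since $g=O(c)$, we also have $y=O(m_i/\lambda^3)$. Every node that $u$ can move to has count less than $m_i$ at threshold $b$. Thus $u$ never leaves $T_v$. The growth of $y$ also limits a round to $\lambda^{O(1)}$ iterations.

*Memory.* A recursive task returns its root, its index and its result. From these we recompute its base $b$ by selection. This key lies in $[\beta,\theta]$, so Proposition 12 recovers $v$. Step 3 then determines the new $a$ from the returned data alone. Hence the caller retains only its $O(\log\lambda)$ bits during the recursive call.

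Sizes shrink by a factor $\Omega(\lambda^3)$ per level, so the recursion has depth $O(\lambda/\log\lambda)$. The whole stack occupies $O(\lambda)$ bits. All levels share the same $O(1)$ working words.

*Moves.* The final $T_u$ of a round contains the subtree of the chosen root. The round therefore passes the last good key of that root. As the root was uniform, the expected number of rounds is at most the harmonic number of the number of roots, which is $O(\lambda)$.

Recursive tasks with good results pass disjoint sets of keys, so their volumes total at most $c$. Each round has at most one other recursive task, of volume $O(y/\lambda^4)=O(c/\lambda^3)$. The expected total volume is thus $c(1+O(\lambda^{-2}))$. All other work costs $c\lambda^{O(1)}$ in expectation.

The volume factors multiply to $O(1)$ over all levels. A task therefore costs $c\lambda^{O(1)}$ expected moves. To select rank $n$, solve the root tasks $i=0,2\kappa,4\kappa,\dots$ until rank $n$ is reached, and finish by selection. For an unknown rank, use doubling as in Corollary 9. □

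## Discussion

Corollaries 9 and 10 separate search from exact selection. A search needs a threshold that is right only up to a constant factor in rank, and logarithmic memory provides one at linear cost. The entire superlinear cost of exact selection comes from locating a rank within a set that is already known.

At $\Theta(\log n)$ words, the gap between $\Omega(n\log n/\log\log n)$ and $O(n\log^3n)$ left in (BDHK24) closes at the lower end. With $n^{\epsilon}$ words the cost is linear. So the superlinear lower bound for unrestricted memory asked about in that paper does not hold for randomized algorithms on fixed heaps.

The results have several limits. The bounds hold in expectation, and say nothing about an adversary who chooses keys while watching the search. We count moves, that is, executed and undone instructions. Merging the groups may take a further $O(\log n)$ elementary operations per move. The state of the one running machine, including what it needs in order to undo steps, is not counted as memory. The constants are large, and we have not tried to reduce them.

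Below $C\log n$ words we have not determined the exact trade-off. Theorem 13 shows that the overhead there is at most polylogarithmic.

## Conclusion

For any fixed monotone criterion with distinct keys, randomized search with one backtracking machine and logarithmic memory finds the optimal solution within a constant factor of the expansions of best-first search, in expectation. This determines the time–space trade-off of explorable heap selection from logarithmic to linear memory. With constant memory, a polylogarithmic factor suffices. Whether search with constant overhead is possible in constant memory remains open.
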